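# No Efficient Algorithm Compresses Much Better Than Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

If some vote over base hypotheses has margin $\rho$ on a data set, boosting finds a consistent classifier that can be written down with $\tilde O(1/\rho^2)$ bits. Some data sets are known to require about $1/\rho^2$ voters. This leaves room for better algorithms on data that admits a much smaller vote, and for algorithms that output something other than a vote. We prove that neither helps unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish data on which $\rho^{-\varepsilon}$ hypotheses achieve margin $\rho$ from data on which every $T$-bit classifier, in any fixed representation, has accuracy at most $1/2+\rho^{1-\varepsilon}\sqrt T$. This trade-off is tight up to the factor $\rho^{-\varepsilon}$ and logarithms. It also follows that the smallest circuit consistent with $n$ examples is hard to approximate within $n^{1-\varepsilon}$.

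## 1 Introduction

Boosting combines many inaccurate base hypotheses into one accurate vote. The size of that vote matters: a small classifier is cheap to store and evaluate, and it generalizes by Occam's razor [Blumer et al., 1987].

The standard size guarantees are stated in terms of margins [Schapire et al., 1998]. Let $D=\{(x_i,y_i)\}_{i=1}^n$ have points $x_i\in\{-1,+1\}^m$ and labels $y_i\in\{-1,+1\}$. We take the coordinates $h_j(x)=x_j$ as base hypotheses. A vote with weights $\alpha$ has minimal margin
$$\min_i\frac{y_i\sum_j\alpha_jh_j(x_i)}{\sum_j|\alpha_j|}.$$
If some vote has minimal margin $\rho$, the SparsiBoost algorithm of [Grønlund et al., 2019] reaches minimal margin $\rho/2$ with $O(\lg(2+n\rho^2)/\rho^2)$ hypotheses. After rounding the weights, this is a consistent classifier of $\tilde O(1/\rho^2)$ bits, where $\tilde O$ hides factors polylogarithmic in $nm/\rho$.

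Grønlund et al. also prove that their trade-off is optimal, by constructing data on which no small vote comes close to the best margin. Such a lower bound leaves two possibilities open. First, the data at hand may admit a far smaller vote, and a better algorithm might exploit that. Second, an algorithm is free to output a tree ensemble, a neural network or an arbitrary program.

Our main contribution rules out both possibilities at once, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Even when $\rho^{-\varepsilon}$ hypotheses achieve margin $\rho$, no polynomial time algorithm can always find a classifier of $\rho^{-2+\varepsilon}$ bits that is correct on 51% of the training data. The exponent two in the guarantee of boosting is therefore optimal among all efficient algorithms and all representations.

### 1.1 Previous Work on Small Classifiers

**Upper Bounds.** A majority of $O(\lg(n)/\rho^2)$ hypotheses suffices for consistency [Freund, 1995]. AdaBoostV [Rätsch and Warmuth, 2005] comes within $v$ of the best margin using $O(\lg(n)/v^2)$ hypotheses, and SparsiBoost improves the logarithm to $\lg(2+nv^2)$. [Long, 2002] proposed searching directly for the smallest consistent majority.

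**Lower Bounds.** The bounds of [Klein and Young, 1999] and [Grønlund et al., 2019] concern the existence of small votes. For the problem of finding one, [Amaldi and Kann, 1998] showed that the number of non-zero weights in a solution of a linear system is quasi-NP-hard to approximate within $2^{\lg^{1-\varepsilon}N}$, where $N$ is the instance size. Related results cover sparse vectors in real subspaces [Bhattiprolu et al., 2025] and, under a small-set expansion hypothesis, sparse least squares [Lin et al., 2026]. A small polynomial factor has been announced for the nearest codeword problem over $\mathbb F_2$ [OpenAI, 2026]. In all of these results the output is a vector of coefficients.

Hardness for arbitrary outputs has usually required cryptographic assumptions [Kearns and Valiant, 1994]. The work closest to ours is [Hirahara, 2022], which proved that finding the shortest program consistent with given examples is NP-hard under randomized reductions. The approximation factor there is $N^{1/(\lg\lg N)^{O(1)}}$, and the short programs are not large-margin votes.

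### 1.2 Our Results on Small Classifiers

A *language* assigns a classifier $\{-1,+1\}^m\to\{-1,+1\}$ to every bit string and every $m$. It need not be computable. A *$T$-bit classifier* is one assigned to a string of length at most $T$.

**Theorem 1.1.** *Fix a language, a constant $\varepsilon\in(0,1)$ and an integer $C\ge2$. There is a randomized polynomial time algorithm that maps a 3-CNF formula $\varphi$ to a number $\rho\le1/|\varphi|$ and a data set $D$ with $n=\rho^{-C}$ points and $m=\rho^{-O(1)}$ base hypotheses. With probability at least $9/10$:*

1. *If $\varphi$ is satisfiable, then a vote over at most $\rho^{-\varepsilon}$ hypotheses has minimal margin at least $\rho$ on $D$. Its weights are positive integers with sum at most $\rho^{-1-\varepsilon}$.*
2. *If $\varphi$ is unsatisfiable, then for all $T\ge1$, every $T$-bit classifier has accuracy at most $1/2+\rho^{1-\varepsilon}\sqrt T$ on $D$.*

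The whole curve in the second item is nearly tight. Find a vote of margin $\rho$ by linear programming, sample about $T/\lg m$ hypotheses according to its weights, and take their majority. For $T\ge\lg(2m)$ this gives an $O(T)$-bit classifier with expected accuracy $1/2+\Omega(\min\{1,\rho\sqrt{T/\lg m}\})$.

**Corollary 1.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\varepsilon\in(0,1)$ and a language that can be evaluated in polynomial time. No randomized polynomial time algorithm does any of the following.*

1. *Given data on which $\rho^{-\varepsilon}$ hypotheses achieve margin $\rho$, find an $\tilde O(\rho^{-2+\varepsilon})$-bit classifier with accuracy 51%.*
2. *Given data labelled by an unweighted majority of $s$ hypotheses, repetitions allowed, find an $\tilde O(s^{2-\varepsilon})$-bit classifier with accuracy 51%.*
3. *Approximate within $n^{1-\varepsilon}$ the least number of gates in a Boolean circuit consistent with $n$ given examples.*

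*Proof.* Apply Theorem 1.1 with $\varepsilon/10$ and $C=2$. If $\varphi$ is unsatisfiable, classifiers of the sizes in the first two items have accuracy $1/2+o(1)$. Running the algorithm and testing its output would thus decide satisfiability. For the third item, a satisfiable formula gives a circuit with $O(n^{\varepsilon/20}\lg n)$ gates. A circuit with $g$ gates takes $O(g\lg(g+m))$ bits, so an unsatisfiable formula forces $\Omega(n^{1-\varepsilon/10}/\lg n)$ gates. ∎

All three exponents are optimal. Boosting matches the first two, and a decision tree with $n$ leaves gives a circuit with $O(n)$ gates.

The proof of Theorem 1.1 follows the plan of [Hirahara, 2022]: split the label into shares, and make a classifier pay in description length for each share it reads. The main new requirement is that the label must be recoverable by a vote with essentially the best possible margin. We therefore share the label over the reals using Gaussian noise. This needs a polynomial hardness gap for real linear systems that remains valid for approximate solutions, and most of the paper is spent on proving it.

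### 1.3 Margins versus Occam's Razor

Margin bounds charge a classifier for $1/\rho^2$, and Occam bounds charge it for its description length. Theorem 1.1 says that the second quantity can be much smaller than the first without any efficient algorithm being able to benefit. Since the best margin is computable in polynomial time, the distinction stays hard when both kinds of data are promised to have margin $\rho$.

The theorem concerns description length. It is not a lower bound on the number of examples a learner needs. The classifiers it excludes are shorter than a single data point, so the barriers of [Applebaum et al., 2008] for hypotheses of arbitrary polynomial size do not apply.

## 2 The Reduction

The reduction starts from the following theorem, which we prove in Section 3. We write $\|\mu\|_0$ for the number of non-zero entries of $\mu$. Formulas are assumed to be sufficiently long, which padding ensures.

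**Theorem 2.1** (Kernel Theorem). *For every $\varepsilon>0$ there is a polynomial time algorithm that maps a 3-CNF formula $\varphi$ to an integer $L$ with $|\varphi|^2\le L\le|\varphi|^{O(1)}$ and an integer matrix $B$. With $\Lambda=L^\varepsilon$, every column of $B$ has $\ell_1$-norm at most $\Lambda$, and:*

1. *If $\varphi$ is satisfiable, some non-empty set of at most $\Lambda$ columns sums to zero.*
2. *If $\varphi$ is unsatisfiable, then $\|B\mu\|_1\ge\|\mu\|_1/\Lambda$ for every real vector $\mu$ with $\|\mu\|_0\le L$.*

Each column of $B$ gives one share of the label, buried in noise. If a few columns sum to zero, adding their shares cancels the noise. We write each share in binary and hide it at a fixed secret position among random decoys.

---

**Algorithm 1: Hard Data Set**

**Input:** A formula $\varphi$ and constants $\varepsilon,C$.
**Output:** A number $\rho$ and a data set $D$.

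1. Obtain $L,\Lambda,B$ from Theorem 2.1 with $\varepsilon/10$. Let $m_0$ be the number of columns of $B$.
2. Let $\theta=L^{-1/2}$. Let $\rho=2^{-\lambda}$ be the largest power of two that is at most $\theta/(2\Lambda^2)$. Let $Q=(m_02^\lambda L)^2$.
3. Draw a uniform *key* $\kappa\in[Q]^{m_0}$.
4. **Repeat** independently $n=\rho^{-C}$ times:
   - Draw a uniform label $y\in\{-1,+1\}$ and a standard Gaussian vector $g$. The *shares* are $X=B^\top g+\theta y\mathbf 1$.
   - For each $j$, choose $\xi_j\in\{-1,+1\}^\lambda$ so that $\sum_{i=1}^\lambda2^{-i}\xi_{j,i}$ is closest to $X_j/\Lambda^2$.
   - Fill an $m_0\times Q$ table with independent uniform elements of $\{-1,+1\}^\lambda$. For each $j$, overwrite cell $(j,\kappa_j)$ with $\xi_j$.
   - Add $(x,y)$ to $D$, where $x$ lists the $m=m_0Q\lambda$ signs in the table.

---

Sampling $g$ to $O(\lg L)$ bits of precision changes the output with probability $o(1)$, so we analyse exact Gaussians. The *advantage* of a classifier $F$ under a key $\kappa$ is $\mathrm{adv}_\kappa(F)=\mathbb E[yF(x)]$, for one example drawn in step 4.

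Two lemmas handle the unsatisfiable case. The first says that few shares reveal little about the label.

**Lemma 2.2.** *Let $\varphi$ be unsatisfiable. For every $S\subseteq[m_0]$ and every $[-1,1]$-valued function $G$ of $X_S=(X_j)_{j\in S}$, we have $\mathbb E[yG(X_S)]\le\theta\Lambda^{3/2}\sqrt{|S|}$.*

The second says that a fixed classifier is very unlikely to do much better than one that reads $T$ shares.

**Lemma 2.3.** *Let $\varphi$ be unsatisfiable. For every classifier $F$ and every $T\ge1$,*
$$\Pr_\kappa\big[\mathrm{adv}_\kappa(F)>3\theta\Lambda^{3/2}\sqrt T\big]\le Q^{-T/2}.$$

We first show that these statements suffice.

*Proof of Theorem 1.1.* Note that $\Lambda=L^{\varepsilon/10}\le\rho^{-\varepsilon/5}$ and $2\Lambda^2\rho\le\theta<4\Lambda^2\rho$.

Suppose $\varphi$ is satisfiable, and let $S$ be a set of $k\le\Lambda$ columns that sum to zero. With probability $1-o(1)$, every Gaussian coordinate drawn by the algorithm is at most $\Lambda/2$ in absolute value. Then all shares satisfy $|X_j|\le\Lambda^2$. The sums $\sum_i2^{-i}\xi_{j,i}$ range over the odd multiples of $\rho$ in $(-1,1)$, so each rounding error is at most $\rho$. Since $\sum_{j\in S}X_j=k\theta y$, every example satisfies
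$$y\sum_{j\in S}\sum_{i=1}^\lambda2^{-i}\xi_{j,i}\ \ge\ k\theta/\Lambda^2-k\rho\ \ge\ k\rho .$$
The key is the same for all examples, so the $\xi_{j,i}$ are fixed coordinates of $x$. The weights sum to less than $k$, so this vote has margin at least $\rho$. It uses $k\lambda\le\rho^{-\varepsilon}$ hypotheses. Multiplying the weights by $2^\lambda$ makes them integers with sum at most $k/\rho\le\rho^{-1-\varepsilon}$.

Suppose $\varphi$ is unsatisfiable. There are fewer than $2^{T+1}$ classifiers of $T$ bits, and $\sum_{T\ge1}2^{T+1}Q^{-T/2}=o(1)$. By Lemma 2.3, with probability $1-o(1)$ every $T$-bit classifier has advantage at most $3\theta\Lambda^{3/2}\sqrt T$, for all $T$ at once.

Fix such a key. By Hoeffding's inequality, the average of $yF(x)$ over $D$ exceeds $\mathrm{adv}_\kappa(F)+4\sqrt{T/n}$ with probability at most $e^{-8T}$. Moreover $\sum_{T\ge1}2^{T+1}e^{-8T}<1/100$. Outside these events, and since $n\ge\rho^{-2}$, every $T$-bit classifier has accuracy at most
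$$\tfrac12+\tfrac12\big(3\theta\Lambda^{3/2}+4\rho\big)\sqrt T\ \le\ \tfrac12+8\Lambda^{7/2}\rho\sqrt T\ \le\ \tfrac12+\rho^{1-\varepsilon}\sqrt T.\qquad∎$$

### 2.1 Few Shares Reveal Little

We show that a small shift of the noise flips the label on all shares in $S$.

*Proof of Lemma 2.2.* The bound exceeds one if $|S|>L$, so assume $|S|\le L$. Let $B_S$ consist of the columns in $S$. By Theorem 2.1, the map $B_S\mu\mapsto\sum_j\mu_j$ is well defined on the range of $B_S$, and it has norm at most $\Lambda$ with respect to $\ell_1$. By the Hahn–Banach theorem there is a vector $f$ with $B_S^\top f=\mathbf 1$ and $\|f\|_\infty\le\Lambda$.

The integer matrix $B_S$ has at most $\Lambda|S|$ non-zero rows, and we set $f$ to zero on all other rows. Then $\|f\|_2\le\Lambda^{3/2}\sqrt{|S|}$ and
$$X_S=B_S^\top(g+\theta yf).$$
Hence $\mathbb E[yG(X_S)]$ is at most the total variation distance between $N(\theta f,I)$ and $N(-\theta f,I)$. This distance is at most $\theta\|f\|_2$. ∎

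### 2.2 Short Classifiers Read Few Shares

We use the fixing argument for dense sources [Göös et al., 2016; Coretti et al., 2018].

*Proof of Lemma 2.3.* Let $E$ be the set of keys for which the advantage exceeds the stated bound. Suppose $|E|>Q^{m_0-T/2}$, and let $\kappa$ be uniform on $E$.

Choose a maximal set $S\subseteq[m_0]$ for which some $\sigma$ has $\Pr[\kappa_S=\sigma]\ge Q^{-|S|/2}$. The empty set qualifies, so $S$ exists. Since $\Pr[\kappa_S=\sigma]\le Q^{T/2-|S|}$, we have $|S|\le T$. From now on condition on $\kappa_S=\sigma$. By maximality, for every $I$ disjoint from $S$, each value of $\kappa_I$ has probability at most $Q^{-|I|/2}$.

Draw one example with this random key, and fix $y$ and $X$. The rows of the table outside $S$ are independent of the rows in $S$. Their density with respect to the uniform distribution is
$$\mathbb E_\kappa\prod_{j\notin S}2^\lambda\,\mathbb 1[\text{cell }(j,\kappa_j)\text{ equals }\xi_j].$$
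If $\kappa'$ is an independent copy of $\kappa$, the second moment of this density is
$$\mathbb E_{\kappa,\kappa'}\prod_{j\notin S}\big(1+(2^\lambda-1)\mathbb 1[\kappa_j=\kappa_j']\big)\le\sum_{I}2^{\lambda|I|}Q^{-|I|/2}\le\big(1+2^\lambda Q^{-1/2}\big)^{m_0}\le1+\frac2L.$$
By Cauchy–Schwarz, these rows are within $\ell_1$-distance $\sqrt{2/L}\le2\theta$ of uniform. Replacing them by uniform rows thus changes $\mathbb E[yF(x)]$ by at most $2\theta$.

After the replacement, $F(x)$ depends only on $X_S$ and independent randomness. By Lemma 2.2, the average of $\mathrm{adv}_\kappa(F)$ is at most $\theta\Lambda^{3/2}\sqrt T+2\theta$. This is a contradiction, because every key in the average belongs to $E$. ∎

## 3 The Kernel Theorem

Throughout this section $\varepsilon\in(0,1/2]$ is fixed and $L=2^w$ is large. A *word* is a string of $w$ bits. A *vector* is a finitely supported real function on a set. For a map $\pi$, define the vector $\pi\mu$ by $(\pi\mu)(a')=\sum_{a:\pi(a)=a'}\mu(a)$.

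We measure a vector by its *mass*
$$\Phi(\mu)=\sum_a|\mu(a)|^{1-\varepsilon}.$$
The mass of a set $E$ is $\Phi(\mu|_E)$. On sparse vectors mass is comparable to the $\ell_1$-norm, but it increases when an entry is split in two. By subadditivity of $t\mapsto t^{1-\varepsilon}$,
$$\Phi(\mu+\nu)\le\Phi(\mu)+\Phi(\nu),\qquad\Phi(\pi\mu)\le\Phi(\mu),\qquad\Phi(\pi\mu-\pi'\mu)\le2\Phi(\mu|_{\{\pi\ne\pi'\}}).$$
We use these three facts without comment.

**Definition 1.** A *system* consists of nodes and links. The *labels* of a node are the strings of some fixed number of words, and some labels are declared *valid*. A *link* from $u$ to $u'$ is a map $\pi$ from labels of $u$ to labels of $u'$. Every node has an identity link to itself. A *solution* chooses a valid label $a_u$ for each node, with $\pi(a_u)=a_{u'}$ for every link.

The system has *size* $(k,M)$ if it has at most $k$ links, and each link comes with a circuit of at most $M$ gates that reads a label, decides its validity and computes $\pi$. Input words count as gates. Every other gate is an arbitrary function from two words to one word, given by a table.

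**Definition 2.** A *superposition* chooses for each node $u$ a vector $\mu_u$ supported on at most $L$ valid labels. Its *height* is $\max_u\Phi(\mu_u)$. Its *defect* is the maximum over all links of $\Phi(\pi\mu_u-\mu_{u'})$. A system is *$\delta$-rigid* if every superposition of height one has defect greater than $\delta$.

We want a rigid system with few links and short labels. The first lemma gives few links, and the second shortens the labels.

**Lemma 3.1.** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a number $L=2^w$ with $|\varphi|^2\le L\le|\varphi|^{O(1)}$ and a system of size $(L^\varepsilon,2^{O(w^{2/3})})$. It has a solution if $\varphi$ is satisfiable, and it is $(1/w)$-rigid otherwise.*

**Lemma 3.2.** *There are an absolute constant $c$ and a constant $M_*=M_*(\varepsilon)$ with the following property. Let $M\ge M_*$, $\delta\le1$ and $M/\delta\le L^{1/c}$. In time $kL^{O(1)}$, a system of size $(k,M)$ can be turned into one of size*
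$$\Big(k\,(M/\delta)^c\,L^{cM^{-1/c}},\ \sqrt M\Big).$$
*If the old system has a solution, so does the new one. If the old system is $\delta$-rigid, the new one is $(\delta/M^2)$-rigid.*

*Proof of Theorem 2.1.* Start from Lemma 3.1 with its bound $M_0=2^{O(w^{2/3})}$. Apply Lemma 3.2 with $M_t=M_0^{2^{-t}}$ for as long as $M_t\ge M_*$. This takes $O(\lg w)$ steps. The rigidity parameter never falls below $\delta=M_0^{-4}/w=2^{-O(w^{2/3})}$, so the lemma applies at each step.

The factors $(M/\delta)^c$ multiply to $2^{O(w^{2/3}\lg w)}=L^{o(1)}$. Also
$$\sum_tcM_t^{-1/c}\le c\sum_{i\ge0}M_*^{-2^i/c}\le\varepsilon$$
once the constant $M_*$ is large enough. The final system therefore has $k\le L^{3\varepsilon}$ links, at most $k$ nodes, and at most $L^{M_*}$ labels per node.

Give $B$ one column for each node and each valid label of that node. Let $B\mu$ list the vectors $\nu=\pi\mu_u-\mu_{u'}$ of all links. Each column has $\ell_1$-norm at most $2k$, and a solution gives at most $k$ columns that sum to zero.

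Now let the system be $\delta$-rigid, and let $\|\mu\|_0\le L$. Some node has $\Phi(\mu_u)\ge\|\mu_u\|_1^{1-\varepsilon}\ge(\|\mu\|_1/k)^{1-\varepsilon}$. Height and defect scale in the same way, so some link has $\Phi(\nu)\ge\delta(\|\mu\|_1/k)^{1-\varepsilon}$. Hölder's inequality gives $\Phi(\nu)\le(2L)^\varepsilon\|\nu\|_1^{1-\varepsilon}$. Hence
$$\|B\mu\|_1\ge\big(\delta(2L)^{-\varepsilon}\big)^{2}\,\|\mu\|_1/k\ge L^{-6\varepsilon}\|\mu\|_1.$$
Replacing $\varepsilon$ by $\varepsilon/6$ proves the theorem. ∎

Both lemmas rest on one gadget. We arrange a long string as an array and hash it along every axis to get a short digest. Suitable hashing barely reduces mass, and hashes along different axes commute. We use this to show that no node has much more mass than the heaviest digest. Splitting entries increases mass, so the value of that digest must nearly determine everything else. This lets us decode a superposition into actual arrays.

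The idea is similar in spirit to flat extension of moment matrices [Curto and Fialkow, 1996]. Lemma 3.2 is a form of proof composition [Arora and Safra, 1998].

### 3.1 Preliminaries

We first quantify the gain from splitting.

**Lemma 3.3.** *If $|a_1|\ge|a_i|$ for all $i$, then*
$$\sum_i|a_i|^{1-\varepsilon}-\Big|\sum_ia_i\Big|^{1-\varepsilon}\ge\varepsilon\sum_{i\ge2}|a_i|^{1-\varepsilon}.$$

*Proof.* For $A\ge a>0$, concavity gives $(A+a)^{1-\varepsilon}\le A^{1-\varepsilon}+(1-\varepsilon)aA^{-\varepsilon}\le A^{1-\varepsilon}+(1-\varepsilon)a^{1-\varepsilon}$. Start from $A=|a_1|$ and add the other $|a_i|$ one at a time. ∎

Our hash function is the lossless expander of [Kalev and Ta-Shma, 2022]. Let $q$ be prime, and identify $\mathbb F_q^b$ with the polynomials of degree less than $b$. For $s\in\mathbb F_q$ put
$$J_s(f)=\big(f(s),f'(s),\dots,f^{(\ell-1)}(s)\big).$$
On a tuple of polynomials, $J_s$ acts componentwise. We include their argument, adapted to the form we need.

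**Lemma 3.4.** *Let $b,\ell\ge2$, $\eta\in(0,1]$ and $q\ge8R(b\ell)^2L^{2/\ell}/\eta$. If $\mu$ is a vector on $R$-tuples of polynomials and $\|\mu\|_0\le2L$, then $\Phi(J_s\mu)\ge(1-\eta)\Phi(\mu)$ for some $s$.*

*Proof.* Put $h=\lceil3b\ell L^{2/\ell}\rceil$, so that $h^{\ell-1}>2Lb\ell$ and $Rb\ell h/q\le\eta/2$. Say that $s$ *isolates* a member of a set if no other member has the same image under $J_s$.

We claim that every non-empty set $S$ of at most $2L$ polynomials has a member that is isolated by all but $b\ell h$ values of $s$. For a polynomial $P(Y_0,\dots,Y_{\ell-1})$ write $P[f]=P(f,f',\dots,f^{(\ell-1)})$. The $P$ with individual degrees below $h$ form a space of dimension $h^\ell$. Requiring $P[f]=0$ for all $f\in S$ imposes at most $2Lb\ell h<h^\ell$ linear conditions.

So there is a non-zero $P$ with $P[f]=0$ on $S$. Take one of least total degree. That degree is positive and less than $\ell h<q$. Let $Y_j$ be the last variable occurring in $P$, and let $P_j=\partial P/\partial Y_j$. Then $P_j$ is non-zero and has smaller degree. Hence $P_j[f]\ne0$ for some $f\in S$, and $P_j[f]$ has fewer than $b\ell h$ roots.

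Suppose $s$ is not a root, and $J_s(g)=J_s(f)$ for another $g\in S$. Then $g-f$ vanishes at $s$ to some order $e$ with $j<\ell\le e<b<q$. In the Taylor expansion of $P[g]-P[f]$, the term $P_j[f]\cdot(g-f)^{(j)}$ vanishes at $s$ to order exactly $e-j$. The other linear terms vanish to higher order, and the non-linear terms vanish to order at least $2(e-j)$. This contradicts $P[g]=P[f]=0$ and proves the claim.

For a set of tuples, apply the claim to the first components. Keep the tuples with the chosen first component, apply the claim to their second components, and continue. The resulting tuple is isolated by all but $Rb\ell h$ values of $s$.

Finally, order the support of $\mu$ by repeatedly removing such a tuple. Let $E_s$ be the set of tuples that share their image under $J_s$ with a later tuple. On the rest of the support $J_s$ is injective, so $\Phi(J_s\mu)\ge\Phi(\mu)-2\Phi(\mu|_{E_s})$. The average of $\Phi(\mu|_{E_s})$ over $s$ is at most $\eta\Phi(\mu)/2$. ∎

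### 3.2 The Gadget

The gadget has parameters $b,d,\ell\ge2$, $r\ge1$ and $\eta\in(0,1]$, and a prime $q$ with
$$q_0:=32\,r\ell^d(b\ell)^2L^{2/\ell}/\eta\ \le\ q\ \le\ L.$$
An *array* is a map $Z:[b]^d\to\mathbb F_q^r$. We are given a list of *checks*, each a condition on at most three entries of an array.

A *window* is a formal tuple $W=(A_1,\dots,A_d)$ of linear maps on $\mathbb F_q^b$. Each factor is a hash $J_s$, a coordinate projection $e_i$, or the identity $I$, and at most one factor is $I$. The value $WZ$ is obtained by applying $A_j$ along axis $j$ for every $j$, separately to each of the $r$ components. We use three kinds of windows.

- A window with only coordinate projections reads an *entry*.
- The window $W_s=(J_{s_1},\dots,J_{s_d})$, for $s\in\mathbb F_q^d$, is a *digest*.
- A window containing $I$ is a *line*. Replacing its $I$ by some $J_t$ or $e_i$ gives a *child*. The value of the child is computed from the value of the line by applying that map.

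The nodes of the gadget are all ordered 4-tuples of windows. A label lists four values of the corresponding formats, with one field element per word. It is valid if repeated windows have equal values and it passes every check whose entries all occur in the node. Strings of any other format are invalid.

There is a link from $u$ to $u'$ for each way of designating every window of $u'$ as a copy or a child of a window of $u$. The link computes the values accordingly. We write $\mu_s$ for the vector at the node $(W_s,W_s,W_s,W_s)$, viewed as a vector on values of $W_s$.

An array that passes all checks gives a solution. There are at most $(2q)^d$ windows. If the checks within any one node can be evaluated with $r^{O(1)}+O(1)$ gates, the gadget has size
$$\big(q^{O(d)},\ (rb\ell^d)^{c_1}\big)\tag{1}$$
for an absolute constant $c_1$.

**Lemma 3.5.** *Consider a superposition on the gadget with height at most one and defect at most $\eta$. Let $\mu_*$ have the largest mass among the vectors $\mu_s$, and put $\tau=200d\eta/\varepsilon$. There is a map $\omega\mapsto Z(\omega)$ from digest values to arrays such that:*

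*(a) Every node $u$ has $\Phi(\mu_u)\le\Phi(\mu_*)+\tau$.*

*(b) For each check, the set of $\omega$ for which $Z(\omega)$ fails it has mass at most $\tau$ under $\mu_*$.*

*(c) Every $s\in\mathbb F_q^d$ has $\Phi(\mu_s-W_sZ\mu_*)\le b^d\tau$.*

*Proof.* **Comparing masses.** We use two moves between nodes.

A *hashing move* replaces every $I$ in a node by the same $J_t$. View a label as at most $4r\ell^d$ polynomials, treating the field elements outside lines as constant polynomials. By Lemma 3.4 and the bound on the defect, some $t$ leads to a node whose mass is smaller by at most $2\eta$.

An *opening move* starts at a node without lines and replaces the $j$'th factor of all four windows by $I$. The new node has a link to the old one, so its mass is smaller by at most $\eta$.

From any node $u$, make a hashing move to remove its lines. Then open and hash each of the axes $1,\dots,d$ in turn. All four windows have now become the same digest. Hence
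$$\Phi(\mu_u)\le\Phi(\mu_*)+(3d+2)\eta\le\Phi(\mu_*)+4d\eta,\tag{2}$$
which proves (a).

**Decoding one node.** Let $W_*$ be the digest of $\mu_*$, and call a node *anchored* if its first window is $W_*$. For an anchored node $u$ and a value $\omega$ of $W_*$, let $g_u(\omega)$ maximize $|\mu_u|$ among the well-formatted labels with first value $\omega$. Let $E$ be the set of labels not of the form $g_u(\omega)$.

Let $\pi$ be the link that keeps only the first value, so $\Phi(\pi\mu_u-\mu_*)\le\eta$. Applying Lemma 3.3 to each fibre of $\pi$ and using (2) gives
$$\varepsilon\,\Phi(\mu_u|_E)\le\Phi(\mu_u)-\Phi(\pi\mu_u)\le5d\eta.$$
The map $g_u\pi$ is the identity outside $E$. Therefore
$$\Phi(\mu_u-g_u\mu_*)\le2\Phi(\mu_u|_E)+\eta\le\tau_0:=11d\eta/\varepsilon.\tag{3}$$

This has two consequences, in which masses of sets refer to $\mu_*$.

(i) The label $g_u(\omega)$ is valid outside a set of mass $\tau_0$. Indeed, $g_u$ is injective and $\mu_u$ vanishes on invalid labels.

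(ii) Let $\pi$ link anchored nodes $u$ and $u'$ and preserve the first value. Then $\pi g_u(\omega)=g_{u'}(\omega)$ outside a set of mass $2\tau_0$. Indeed, (3) gives $\Phi(\pi g_u\mu_*-g_{u'}\mu_*)\le2\tau_0+\eta$. Both maps record $\omega$, so the left side is exactly twice the mass of the set where they differ.

**Decoding the array.** For a window $W$, let $G_W(\omega)$ be the second value of $g_u(\omega)$ at the node $u=(W_*,W,W,W)$. Define each entry of $Z(\omega)$ to be $G_W(\omega)$, where $W$ is the window reading that entry.

Given a check, take an anchored node whose other windows read its entries. Apply (i) to this node, and apply (ii) to its three links to the nodes that define those entries. It follows that $Z(\omega)$ passes the check outside a set of mass $7\tau_0\le\tau$. This proves (b).

For (c), fix $s$ and consider all lines of the form
$$(J_{s_1},\dots,J_{s_{j-1}},I,e_{i_{j+1}},\dots,e_{i_d}),\qquad1\le j\le d.$$
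For each, consider the $b+1$ children obtained from $e_1,\dots,e_b$ and $J_{s_j}$. This gives at most $2b^{d-1}(b+1)\le3b^d$ pairs of a line and a child. By (ii), outside a set of mass $6b^d\tau_0$, the values $G_W(\omega)$ are consistent on all these pairs.

For such an $\omega$, induction on $j$ shows that $G_W(\omega)=WZ(\omega)$ for all these windows. The children obtained from $e_1,\dots,e_b$ are correct by the previous step, or by definition when $j=1$. Together they list the entire value of the line. So the line is correct, and then so is its child obtained from $J_{s_j}$. At $j=d$ we get $G_{W_s}(\omega)=W_sZ(\omega)$.

Finally, (3) and the link from $(W_*,W_s,W_s,W_s)$ that keeps only the second value give $\Phi(\mu_s-G_{W_s}\mu_*)\le\eta+\tau_0$. Thus
$$\Phi(\mu_s-W_sZ\mu_*)\le\eta+\tau_0+12b^d\tau_0\le b^d\tau.\qquad∎$$

### 3.3 The First System

Here we use parts (a) and (b) of Lemma 3.5 with many axes.

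*Proof of Lemma 3.1.* The PCP theorem [Arora and Safra, 1998; Arora et al., 1998] gives an absolute constant $\varepsilon_0\in(0,1]$ and a polynomial time map from $\varphi$ to a 3-CNF formula on $N\ge|\varphi|$ variables. The new formula is satisfiable if $\varphi$ is. Otherwise every assignment violates at least an $\varepsilon_0$ fraction of its clauses.

Let $L=2^w$ be the least power of two above $N^A$, for a large constant $A=A(\varepsilon)$. Use the gadget with
$$d=\lceil w^{1/3}\rceil,\qquad b=\lceil N^{1/d}\rceil,\qquad\ell=w,\qquad r=1,\qquad\eta=1/w,$$
and a prime $q\in[q_0,2q_0]$. Identify the variables with $N$ of the entries, reading zero as false and all other values as true. The checks are the clauses. Only $O(1)$ distinct clauses fit within one node.

We have $q=b^2w^{O(d)}\le L$. By (1), the number of links is $N^{O(1)}w^{O(d^2)}=N^{O(1)}L^{o(1)}$, with an absolute exponent on $N$. This is at most $L^\varepsilon$ when $A$ is large. The circuits have $(bw^d)^{c_1}=2^{O(w^{2/3})}$ gates. A satisfying assignment gives a solution.

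Let $\varphi$ be unsatisfiable, and suppose a superposition has height one and defect at most $\eta$. In Lemma 3.5 we have $\tau=o(1)$, and (a) gives $\Phi(\mu_*)\ge1-\tau$. Every array $Z(\omega)$ fails at least an $\varepsilon_0$ fraction of the checks. By averaging, some check fails on a set of mass at least $\varepsilon_0(1-\tau)>\tau$. This contradicts (b). ∎

### 3.4 Shortening the Labels

We now replace every link by a gadget with constantly many axes, and connect the gadgets through their digests.

*Proof of Lemma 3.2.* **Construction.** Take $c_1$ in (1) to be a positive integer, and set
$$d=7c_1,\qquad b=\lceil M^{1/d}\rceil,\qquad\ell=\lceil M^{1/d^2}\rceil,\qquad r=3\ell,\qquad\eta=\delta/M^2.$$
Choose a prime $q\in[b^dq_0,2b^dq_0]$. Then $q\le(M/\delta)^{O(1)}L^{2/\ell}\le L$ when $c$ and $M_*$ are large. Since $q^\ell\ge L$, a word can be written as $\ell$ digits in base $q$. An array thus consists of three *tracks*, each holding $b^d\ge M$ words. Write $[a]$ for the single track that holds the string $a$ padded with zeros.

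Let $e$ be an old link from $u$ to $u'$ with map $\pi$. The array of a valid label $a$ of $u$ has first track $[a]$ and second track $[\pi(a)]$. Its third track holds the values of all gates in the circuit of $e$, padded with zeros.

These arrays are characterized by at most $4b^d$ checks. One check says that the circuit accepts. For each word position there is one further check. It says that the digits encode a word, and that the word is the required zero, copy or gate value, unless it is a word of $a$ in the first track. Each check involves at most three entries. Only $O(1)$ checks fit within one node, and each takes $O(\ell)$ gates.

The new system contains the gadget for these checks for every old link $e$. It also contains a node $(u,s)$ for every old node $u$ and every $s\in\mathbb F_q^d$, whose label is a value of $W_s$ on one track. In the gadget of $e$, the digest node of $W_s$ is linked to $(u,s)$ by keeping the first track, and to $(u',s)$ by keeping the second.

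A solution of the old system gives a solution of the new one. By (1), the number of links is $kq^{O(1)}$, which is within the claimed bound for a suitable absolute $c$. The circuits have $O(M^{3c_1/d})\le\sqrt M$ gates when $M_*$ is large.

**Rigidity.** Let the old system be $\delta$-rigid. Suppose the new one has a superposition $\mu$ of height one and defect at most $\eta$. Put $\beta=5b^d\tau+\eta$, with $\tau$ as in Lemma 3.5. Then $\beta=O(\delta/(\varepsilon M))$, so $\beta<\delta/20$ when $M_*$ is large.

Apply Lemma 3.5 to the gadget of a link $e$ from $u$ to $u'$. Delete from $\mu_*$ every $\omega$ for which $Z(\omega)$ fails a check. By (b) this removes mass at most $4b^d\tau$. Each remaining $Z(\omega)$ is the array of a valid label of $u$. Mapping $\omega$ to that label gives a vector $\nu_e$ on at most $L$ valid labels. By (c) and the connecting links, for all $s$,
$$\Phi\big(\mu_{(u,s)}-W_s[\nu_e]\big)\le\beta,\qquad\Phi\big(\mu_{(u',s)}-W_s[\pi\nu_e]\big)\le\beta.\tag{4}$$

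Let $\nu_u$ be the vector obtained from the identity link of $u$. These vectors form a superposition of the old system. Comparing (4) for $e$ with (4) for the two identity links gives, for all $s$,
$$\Phi\big(W_s[\nu_e-\nu_u]\big)\le2\beta,\qquad\Phi\big(W_s[\pi\nu_e-\nu_{u'}]\big)\le2\beta.$$

Both differences have at most $2L$ non-zero entries. Since $q\ge b^dq_0$, Lemma 3.4 applies to a whole track, along each axis in turn. For each difference, it gives an $s$ for which $W_s$ preserves at least a fraction $(1-\eta)^d\ge1/2$ of the mass. Hence $\Phi(\nu_e-\nu_u)\le4\beta$ and $\Phi(\pi\nu_e-\nu_{u'})\le4\beta$. The old superposition therefore has defect at most $8\beta$.

It remains to bound its height from below. Some new node has mass one. If it is a node $(u,s)$, then (4) gives $\Phi(\nu_u)\ge1-\beta$. Otherwise it lies in the gadget of some link $e$ leaving a node $u$. Then (a) gives $\Phi(\mu_*)\ge1-\tau$, and (c) applied to the heaviest digest gives $\Phi(\nu_e)\ge1-2\beta$. So $\Phi(\nu_u)\ge1-6\beta$.

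In both cases the ratio of defect to height is at most $8\beta/(1-6\beta)<\delta$. Rescaling to height one contradicts the rigidity of the old system. ∎

## 4 Conclusion

The lower bound of [Grønlund et al., 2019] shows that boosting cannot be improved on data where no small vote exists. We have shown that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its exponent cannot be improved on data where a very small vote does exist, even by algorithms that output arbitrary programs. In the worst case, the best accuracy an efficient algorithm can guarantee with $T$ bits is essentially that of sampling voters from a maximum margin classifier.

Our reduction loses a factor $\rho^{-\varepsilon}$, so it does not determine the logarithmic factors. Whether the description length achieved by SparsiBoost is optimal up to a constant, among all representations, remains open.
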